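# Asymptotic normality of kernel estimators of extreme conditional tail moments: a short proof under corrected assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract**

El Methni, Gardes and Girard (2014) stated a joint central limit theorem for kernel estimators of an extreme quantile of a conditional heavy-tailed distribution and of the moments above this quantile. We give a short proof, in which one pointwise inequality reduces each moment estimator to a weighted average above a deterministic threshold. The original proof uses a von Mises condition and a higher-order moment bound that do not follow from the printed hypotheses, and two examples show that the printed statement needs a correction. Under a weakened form of these hypotheses, we prove that the announced limit holds if and only if a Lindeberg condition and a local condition on the survival function are satisfied. The result is thus obtained in every case where it is true.

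**Keywords:** Conditional tail moment, Extreme quantile, Heavy tails, Kernel estimator, Lindeberg condition.

**AMS subject classification:** 62G32, 62G30, 62E20.

## 1 Introduction

Many risk measures, such as the Conditional Tail Expectation or the Conditional Tail Variance, are functions of the Value-at-Risk and of a few moments of the loss above it. El Methni, Gardes and Girard [4] proposed kernel estimators of these quantities when the loss is heavy-tailed, depends on a covariate, and the risk level tends to zero. Their main result [4, Theorem 1] is the joint asymptotic normality of these estimators. Other domains of attraction are considered in [5]; see [3, 7] for extreme levels without covariates.

The difficulty is that the moments are computed above a random threshold. In [4], a joint limit theorem is first established for truncated moments at several moving thresholds. It is transferred to the generalized inverses of all the truncated moment functions, and a second inversion leads back to the estimators. Each inversion requires derivative estimates and a Taylor expansion.

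Our first purpose is to remove these steps. Once the value at the true quantile is subtracted from the integrand, the effect of the random threshold is bounded by a product of two small terms. Only the consistency of the quantile estimator is then needed to linearize the moment estimators. The whole proof consists of this bound, one computation of a mean and a variance, and the central limit theorem at a single deterministic threshold. No moment function of positive order is inverted or differentiated, and the covariance matrix is read from the moments of a Pareto variable.

The ideas involved are known at a fixed risk level. Our bound is a version, for weighted samples and power functions, of the gap inequality of Wei and Zitikis [11, Corollary 2.1], which is closely related to the minimization formula of Rockafellar and Uryasev [9]. Zwingmann and Holzmann [12] showed that the empirical expected shortfall remains asymptotically Gaussian when the empirical quantile does not. The quantile itself is treated here by the classical arguments of Smirnov [10] and Ghosh [6]; see [2] for kernel estimators of extreme quantiles.

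Our second purpose is to identify the exact range of validity of the theorem. Taken literally, [4, Theorem 1] is false, because its proof relies on two properties which are not implied by its hypotheses. We prove its conclusion when these properties are added (Corollary 1), and more generally under two conditions which are also necessary (Theorem 1).

Section 2 recalls the estimators and Section 3 states the results. The counterexamples are given in Section 4. The Appendix contains the proofs, which use no result from [4].

## 2 The Regression Conditional Tail Moment: notation and estimators

### 2.1 Risk measures

Let $(X,Y)$ take values in $\mathbb R^p\times\mathbb R$, and let $g$ be the density of $X$. For $a\ge0$ and $y>0$, write
$$\bar F(y|x)=\mathbb P(Y>y|X=x),\qquad \varphi_a(y|x)=\mathbb E(Y^a\mathbb I\{Y>y\}|X=x).$$
The Regression Value-at-Risk of level $\alpha$ is $\mathrm{RVaR}(\alpha|x)=\inf\{t:\bar F(t|x)\le\alpha\}$. For a continuous conditional distribution, the Regression Conditional Tail Moment of order $a$ is
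$$\mathrm{RCTM}_a(\alpha|x)=\mathbb E(Y^a|Y>\mathrm{RVaR}(\alpha|x),X=x)=\frac1\alpha\varphi_a(\mathrm{RVaR}(\alpha|x)|x).\tag{1}$$

### 2.2 Inference

Consider a sample $(X_i,Y_i)_{i\le n}$ of independent pairs distributed as $(X,Y)$. Throughout, the point $x$ is fixed, and the bandwidth $h=h_n$ and the level $\alpha_n$ are deterministic, with
$$h\to0,\qquad\alpha_n\to0,\qquad k_n:=nh^p\alpha_n\to\infty.$$
Given a kernel $K$, put $K_i=K((x-X_i)/h)$ and
$$\hat\varphi_{a,n}(y|x)=\sum_{i=1}^nK_iY_i^a\mathbb I\{Y_i>y\}\Big/\sum_{i=1}^nK_i.$$
We abbreviate $q_n=\mathrm{RVaR}(\alpha_n|x)$ and $M_{a,n}=\mathrm{RCTM}_a(\alpha_n|x)$. Their estimators in [4] are
$$\hat q_n=\inf\{t:\hat\varphi_{0,n}(t|x)<\alpha_n\},\qquad \hat M_{a,n}=\frac1{\alpha_n}\hat\varphi_{a,n}(\hat q_n|x).\tag{2}$$
They are well defined when $\sum_iK_i>0$ and $\hat q_n>0$. The proofs show that this event has probability tending to one.

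## 3 Main results

Fix orders $0\le a_1<\dots<a_J$, and let $\mathcal L=\{a+b:a,b\in\{0,a_1,\dots,a_J\}\}$. With $B(x,h)$ the ball of centre $x$ and radius $h$, the oscillation introduced in [4] is
$$\omega_n(a,\xi)=\sup\left\{\left|\frac{\varphi_a(z|x)}{\varphi_a(z|x')}-1\right|:\ |z/q_n-1|\le\xi,\ x'\in B(x,h)\right\}.$$
We work under four assumptions.

**(F)** The conditional distributions of $Y$ given $X$ have densities. There is $\gamma=\gamma(x)>0$ with $2a_J\gamma<1$ such that $\bar F(ty|x)/\bar F(y|x)\to t^{-1/\gamma}$ as $y\to\infty$, for all $t>0$.

**(G)** The density $g$ is continuous and positive at $x$.

**(K)** The kernel $K$ is a bounded probability density vanishing outside the unit ball.

**(O)** For some $\xi\in(0,1)$, $\sqrt{k_n}\max_{a\in\mathcal L}\omega_n(a,\xi)\to0$.

All four follow from the hypotheses of [4, Theorem 1]. That statement also assumes a heavy tail at every value of the covariate, a Lipschitz density $g$, the rate $k_nh^2\to0$, and a normalization condition (F.2) recalled in Section 4. We do not use these.

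The vector under study is
$$R_n=\sqrt{k_n}\left(\frac{\hat M_{a_1,n}}{M_{a_1,n}}-1,\ \dots,\ \frac{\hat M_{a_J,n}}{M_{a_J,n}}-1,\ \frac{\hat q_n}{q_n}-1\right).$$
The limit announced in [4] is the centred Gaussian vector $N=(N_1,\dots,N_{J+1})$ with covariance matrix $\kappa\gamma^2\Sigma$, where $\kappa=\|K\|_2^2/g(x)$ and, for $i,j\le J$,
$$\Sigma_{i,j}=\frac{a_ia_j(2-(a_i+a_j)\gamma)}{1-(a_i+a_j)\gamma},\qquad\Sigma_{j,J+1}=\Sigma_{J+1,j}=a_j,\qquad\Sigma_{J+1,J+1}=1.$$
Whether this limit holds is decided by two conditions. The first is a Lindeberg condition on $T_n=K_1(Y_1/q_n)^{a_J}\mathbb I\{Y_1>q_n\}$, and the second is of the type introduced by Smirnov [10].

**(U)** For all $\varepsilon>0$, $\ \dfrac n{k_n}\mathbb E\big(T_n^2\,\mathbb I\{T_n>\varepsilon\sqrt{k_n}\}\big)\to0$.

**(Q)** For all $s\in\mathbb R$, $\ d_n(s):=\sqrt{k_n}\left(1-\dfrac{\bar F(q_n(1+s/\sqrt{k_n})|x)}{\alpha_n}\right)\to\dfrac s\gamma$.

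**Theorem 1** *Assume* **(F)**, **(G)**, **(K)** *and* **(O)**. *Then:*

(i) $(R_{n,1},\dots,R_{n,J})\xrightarrow{d}(N_1,\dots,N_J)$ *if and only if* **(U)** *holds;*

(ii) $R_{n,J+1}\xrightarrow{d}N_{J+1}$ *if and only if* **(Q)** *holds;*

(iii) $R_n\xrightarrow{d}N$ *if and only if* **(U)** *and* **(Q)** *both hold.*

Since (U) and (Q) are necessary, they exclude no case in which the conclusion of [4, Theorem 1] is correct. They follow from the two properties on which the original proof relies.

**(V)** $\rho(y):=-y\bar F'(y|x)/\bar F(y|x)\to1/\gamma$ as $y\to\infty$, where $-\bar F'(\cdot|x)$ is a version of the conditional density.

**(M)** Either $a_J=0$, or $\omega_n(b,0)\to0$ for some $b\in(2a_J,1/\gamma)$.

The von Mises condition (V) is used in the second half of [4, Lemma 1], and is presumably the intended meaning of (F.2). An oscillation bound of type (M) is used at the end of the proof of [4, Lemma 3(ii)], where part (i) of that lemma is applied to a moment of order $a_J(2+\eta)$ with $\eta>0$. When $a_J>0$, this order lies outside $\mathcal L$. Making both properties explicit gives the following form of the original theorem.

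**Corollary 1** *Assume* **(F)**, **(G)**, **(K)** *and* **(O)**. *Then* **(V)** *implies* **(Q)**, *and* **(M)** *implies* **(U)**. *In particular,* $R_n\xrightarrow{d}N$ *under* **(V)** *and* **(M)**.

## 4 Illustration: two counterexamples

This section shows that neither (Q) nor (U) follows from the printed hypotheses of [4, Theorem 1]. It is not used in the proofs.

### 4.1 Common setting

Take $p=J=a_1=1$, $x=0$, $h=n^{-1/2}$, $K=\frac12\mathbb I_{[-1,1]}$ and $g(t)=\max(3-9|t|,0)$. Then $g$ is Lipschitz, $k_nh^2\to0$ and $\mathcal L=\{0,1,2\}$. In both examples, every conditional distribution has tail index $\gamma=1/3$ and is supported by a half-line contained in $[1,\infty)$, on which its density is positive.

Condition (F.2) of [4] asks that, for $a<1/\gamma$ and $m(y)=\mathrm{RCTM}_a(1/y|t)$, the slowly varying function $y^{-a\gamma}m(y)$ be normalized. This means $ym'(y)/m(y)\to a\gamma$, and it holds automatically here. Indeed, with $r(y)=\mathrm{RVaR}(1/y|t)$, we have $m(y)=y\int_y^\infty r^a(v)v^{-2}dv$. By (3) below,
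$$\frac{ym'(y)}{m(y)}=1-\frac{r^a(y)}{m(y)}\to a\gamma.$$
Thus all the printed hypotheses hold as soon as $\alpha_n\to0$, $k_n\to\infty$ and (O) is satisfied.

### 4.2 Failure for the quantile

Let $Y$ be independent of $X$, so that the oscillations vanish, with
$$\bar F(y)=(y/\pi)^{-3}\exp(-\sin(y)/y),\qquad y\ge\pi.$$
This is a survival function, since $\rho(y)=3+\cos y-\sin(y)/y>0$. Choose $\alpha_n=(2\lceil\log n\rceil)^{-3}$. Then $q_n=2\pi\lceil\log n\rceil$, $k_n\to\infty$ and $q_n/\sqrt{k_n}\to0$. Hence $\rho\to4$ uniformly between $q_n$ and $q_n(1+s/\sqrt{k_n})$.

Formula (12) below gives $d_n(s)\to4s$, whereas (Q) requires $3s$. By (11), the limit of $R_{n,2}$ is Gaussian with variance $\kappa/16$ instead of $\kappa/9$.

### 4.3 Failure for the moment

Let $\mathbb P(P>y)=y^{-3}$ for $y\ge1$. For $0<|t|\le1/3$, put $c_t=2|t|^{-1/6}$. Let $\zeta_t$ be independent of $P$, equal to $1/|t|$ with probability $t^2/(1+t^2)$ and to $-|t|$ otherwise. It has mean $0$ and variance $1$. Define
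$$P_t=\begin{cases}P&\text{if }P\le c_t,\\ \frac12P+\frac34c_t(1+\zeta_t)&\text{if }P>c_t.\end{cases}$$
For all other $t$, including $t=0$, set $P_t=P$. Given $X=t$, let $Y$ follow the equal mixture of the distributions of $P$ and $P_t$. Note that (V) holds. Choose $\alpha_n=n^{-1/4}$, so that $q_n=h^{-1/6}$ and $k_n=n^{1/4}$.

Given $P>c_t$, both $P$ and $P_t$ exceed $c_t$, have mean $3c_t/2$ and have variance $3c_t^2/4$. Therefore $\varphi_a(z|t)=\varphi_a(z|0)$ for $z\le c_t$ and $a\in\{0,1,2\}$. Since $c_t\ge2q_n$ when $0<|t|\le h$, we get $\omega_n(a,1/2)=0$ for $a\in\mathcal L$, and (O) holds.

Now consider the event on which $h/2\le|X_1|\le h$, the second component of the mixture is drawn, $P>c_{X_1}$ and $\zeta_{X_1}=1/|X_1|$. Its probability is at least $c\,h\cdot\alpha_n\cdot h^2$ for some $c>0$. On this event, $T_n\ge3/(4h)>\sqrt{k_n}$ for large $n$. Consequently,
$$\frac n{k_n}\mathbb E\big(T_n^2\mathbb I\{T_n>\sqrt{k_n}\}\big)\ge\frac{9c}{16}.$$
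So (U) fails and, by Theorem 1(i), $R_{n,1}$ does not have the announced limit.

## 5 Appendix: Proofs

Assumptions (F), (G), (K) and (O) are in force throughout.

### 5.1 Preliminary results

Karamata's theorem [1, Proposition 1.5.10] states that $\int_y^\infty u(z)dz\sim yu(y)/(\beta-1)$ when $u$ is regularly varying with index $-\beta<-1$. For $0\le a<1/\gamma$, it gives
$$\varphi_a(y|x)=y^a\bar F(y|x)+a\int_y^\infty z^{a-1}\bar F(z|x)dz\sim\frac{y^a\bar F(y|x)}{1-a\gamma},\qquad y\to\infty.\tag{3}$$

We measure losses in units of $q_n$. Put $Z_i=Y_i/q_n$ and
$$\mu_n(f|x')=\frac{\mathbb E(f(Z_1)|X_1=x')}{\alpha_n},\qquad\mu_n(f)=\mu_n(f|x),\qquad\hat\mu_n(f)=\frac{\sum_iK_if(Z_i)}{\alpha_n\sum_iK_i}.$$
Let $I_t(z)=\mathbb I\{z>t\}$ and $e_a(z)=z^a\mathbb I\{z>1\}$, so that $e_0=I_1$. Denote by $\mathcal V$ the linear span of $e_0,e_{a_1},\dots,e_{a_J}$, and by $P$ a Pareto variable with $\mathbb P(P>z)=z^{-1/\gamma}$ for $z\ge1$. Since $\bar F(q_n|x)=\alpha_n$ and $q_n\to\infty$, (F) and (3) yield
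$$\mu_n(e_0)=1,\qquad\mu_n(e_a)\to\frac1{1-a\gamma}=\mathbb E(P^a),\qquad\mu_n(I_{t_n})\to t^{-1/\gamma}\ \text{ if }t_n\to t>0,\tag{4}$$
where the last limit uses the monotonicity of $\bar F(\cdot|x)$.

The normalized error $G_n(f)=\sqrt{k_n}(\hat\mu_n(f)-\mu_n(f))$ is linear in $f$ and can be written as
$$G_n(f)=\frac{S_n(f)}{\hat g_n},\qquad S_n(f)=\frac1{\sqrt{k_n}}\sum_{i=1}^nK_i\big(f(Z_i)-\alpha_n\mu_n(f)\big),\qquad\hat g_n=\frac1{nh^p}\sum_{i=1}^nK_i.\tag{5}$$
By (G) and (K),
$$h^{-p}\,\mathbb E(K_1^r)=\int K^r(u)g(x-hu)du\to g(x)\int K^r(u)du,\qquad r\ge1.\tag{6}$$
In particular, $\hat g_n$ has mean tending to $g(x)$ and variance $O(1/(nh^p))$, so $\hat g_n\xrightarrow{\mathbb P}g(x)$.

**Lemma 1** *Consider either of the following cases:*

(a) $f_n=f\in\mathcal V$ *and* $v=\mathbb E(f^2(P))$;

(b) $f_n=I_{t_n}-I_1$ *with* $t_n\to t\in(1-\xi,1+\xi)$, *and* $v=|t^{-1/\gamma}-1|$.

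*Then* $\mathbb E(S_n(f_n))\to0$ *and* $\mathrm{var}(S_n(f_n))\to g(x)\|K\|_2^2v$. *Hence* $G_n(f_n)=O_{\mathbb P}(1)$, *and* $G_n(f_n)=o_{\mathbb P}(1)$ *if* $v=0$.

**Proof.** In case (a), $f$ and $f^2$ are linear combinations of the $e_a$ with $a\in\mathcal L$, because $e_ae_b=e_{a+b}$. In case (b), $f_n^2=\pm f_n$. In both cases, (O) and (4) show that, uniformly in $x'\in B(x,h)$,
$$\mu_n(f_n)=O(1),\qquad\mu_n(f_n|x')=\mu_n(f_n)+o(k_n^{-1/2}),\qquad\mu_n(f_n^2|x')\to v.$$
Thus $D_n=f_n(Z_1)-\alpha_n\mu_n(f_n)$ satisfies, with the same uniformity,
$$\mathbb E(D_n|X_1=x')=o(\alpha_nk_n^{-1/2}),\qquad\mathbb E(D_n^2|X_1=x')=\alpha_n(v+o(1)).$$
By (6), $\mathbb E(S_n(f_n))=nk_n^{-1/2}\mathbb E(K_1D_n)\to0$ and
$$\mathrm{var}(S_n(f_n))=\frac n{k_n}\mathbb E(K_1^2D_n^2)-\frac1n\big(\mathbb E(S_n(f_n))\big)^2\to g(x)\|K\|_2^2v.$$
The last assertion follows from (5) and Chebyshev's inequality. ■

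We use the Lindeberg–Feller theorem [8, Theorem 5.12] in the following form. Let $\eta_n$ be centred with $(n/k_n)\mathbb E(\eta_n^2)\to\sigma^2>0$. The sum of $n$ independent copies of $\eta_n/\sqrt{k_n}$ converges in distribution to $\mathcal N(0,\sigma^2)$ if and only if
$$\frac n{k_n}\mathbb E\big(\eta_n^2\mathbb I\{|\eta_n|>\varepsilon\sqrt{k_n}\}\big)\to0\quad\text{for all }\varepsilon>0.\tag{7}$$

**Lemma 2** *The convergence* $G_n(f)\xrightarrow{d}\mathcal N(0,\kappa\,\mathbb E(f^2(P)))$ *holds for* $f=e_0$. *Under* **(U)**, *it holds for all* $f\in\mathcal V$. *Conversely, if it holds for* $f=e_{a_J}-e_0$, *then* **(U)** *is satisfied.*

**Proof.** Let $f\in\mathcal V$ be nonzero and put $\eta_n=K_1D_n-\mathbb E(K_1D_n)$, with $D_n$ as above. By (5) and Lemma 1, the stated convergence is equivalent to (7). Moreover, $|\eta_n-K_1f(Z_1)|$ is bounded by a constant. For $f=e_0$, the sequence $\eta_n$ is therefore bounded and (7) holds.

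In general, $|\eta_n|\le C(T_n+1)$ for some constant $C$. Hence $|\eta_n|\le2CT_n$ whenever $|\eta_n|>2C$, and (U) implies (7).

For $f=e_{a_J}-e_0$ with $a_J>0$, we also have $T_n\le C(|\eta_n|+1)$, so (7) implies (U) in the same way. If $a_J=0$, then $T_n$ is bounded and (U) always holds. ■

The next proposition removes the random threshold. It requires neither (U) nor (Q).

**Proposition 1** *For* $a\in\{a_1,\dots,a_J\}$,
$$\sqrt{k_n}\left(\frac{\hat M_{a,n}}{M_{a,n}}-1\right)=(1-a\gamma)\,G_n(e_a-e_0)+o_{\mathbb P}(1).$$

**Proof.** Put $\tau_n=\hat q_n/q_n$ and $H_n(t)=\hat\mu_n(I_t)$. Since $H_n$ is a non-increasing, right-continuous step function, (2) gives
$$\tau_n\le t\iff H_n(t)<1.\tag{8}$$
For fixed $t\in(1-\xi,1+\xi)$, Lemma 1 gives $G_n(I_t)=G_n(e_0)+G_n(I_t-I_1)=O_{\mathbb P}(1)$, so that $H_n(t)\xrightarrow{\mathbb P}t^{-1/\gamma}$. Applying (8) on each side of $1$ shows that $\tau_n\xrightarrow{\mathbb P}1$.

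By (F), the $Y_i$ are almost surely distinct, so the jumps of $H_n$ are at most $\sup K/(k_n\hat g_n)$. From $H_n(\tau_n)<1\le H_n(\tau_n-)$ and $G_n(e_0)=O_{\mathbb P}(1)$, we obtain
$$H_n(\tau_n)=1+O_{\mathbb P}(k_n^{-1}),\qquad H_n(1)=1+O_{\mathbb P}(k_n^{-1/2}).\tag{9}$$

For $t>0$, the function $I_t-I_1$ has constant sign and vanishes unless its argument lies between $1$ and $t$. Therefore
$$\big|(z^a-1)I_t(z)-(z^a-1)I_1(z)\big|\le|t^a-1|\,|I_t(z)-I_1(z)|.$$
Take $t=\tau_n$ and integrate with respect to the positive measure $\hat\mu_n$:
$$\big|q_n^{-a}\hat M_{a,n}-H_n(\tau_n)-\hat\mu_n(e_a-e_0)\big|\le|\tau_n^a-1|\,|H_n(\tau_n)-H_n(1)|.\tag{10}$$
By (9) and the consistency of $\tau_n$, it follows that
$$q_n^{-a}\hat M_{a,n}=1+\hat\mu_n(e_a-e_0)+o_{\mathbb P}(k_n^{-1/2}).$$
On the other hand, (1) reads $q_n^{-a}M_{a,n}=\mu_n(e_a)=1+\mu_n(e_a-e_0)$. Subtract the two identities and divide by $\mu_n(e_a)$, which tends to $1/(1-a\gamma)$. Since $G_n(e_a-e_0)=O_{\mathbb P}(1)$, this proves the claim. ■

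### 5.2 Proofs of main results

**Proof of Theorem 1.** Let $\psi_j=(1-a_j\gamma)(e_{a_j}-e_0)$ for $j\le J$, and $\psi_{J+1}=\gamma e_0$. For $i,j\le J$, writing $u=a_i\gamma$ and $w=a_j\gamma$,
$$\mathbb E(\psi_i(P)\psi_j(P))=(1-u)(1-w)\left(\frac1{1-u-w}-\frac1{1-u}-\frac1{1-w}+1\right)=\frac{uw(2-u-w)}{1-u-w}.$$
Also, $\mathbb E(\psi_j(P)\psi_{J+1}(P))=a_j\gamma^2$ and $\mathbb E(\psi_{J+1}^2(P))=\gamma^2$. These are the entries of $\gamma^2\Sigma$. Under (U), Lemma 2 and the Cramér–Wold device thus give $(G_n(\psi_j))_{j\le J+1}\xrightarrow{d}N$.

(i) By Proposition 1, $R_{n,j}=G_n(\psi_j)+o_{\mathbb P}(1)$ for $j\le J$. Hence (U) is sufficient. It is necessary by the converse part of Lemma 2, applied to the $J$th coordinate.

(ii) Fix $s\in\mathbb R$ and put $t_n=1+s/\sqrt{k_n}$. By (8) and Lemma 1(b),
$$\{R_{n,J+1}\le s\}=\{G_n(I_{t_n})<d_n(s)\},\qquad G_n(I_{t_n})=G_n(e_0)+o_{\mathbb P}(1).\tag{11}$$
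Let $\Phi$ be the standard Gaussian distribution function. Convergence to a continuous distribution function is uniform, so Lemma 2 gives
$$\mathbb P(R_{n,J+1}\le s)=\Phi(d_n(s)/\sqrt\kappa)+o(1).$$
This tends to $\mathbb P(N_{J+1}\le s)=\Phi(s/(\gamma\sqrt\kappa))$ if and only if $d_n(s)\to s/\gamma$.

(iii) Necessity follows from (i) and (ii). Under (U) and (Q), Proposition 1 and (11) give
$$\big(R_{n,1},\dots,R_{n,J},\ \gamma G_n(I_{t_n})-\gamma d_n(s)+s\big)\xrightarrow{d}N.$$
By (11), the last coordinate is less than $s$ exactly when $R_{n,J+1}\le s$. The distribution function of $R_n$ therefore converges to that of $N$ at every point $(s_1,\dots,s_J,s)$ with nonzero coordinates; this restriction allows for $N_1=0$ when $a_1=0$. Such points are dense, so $R_n\xrightarrow{d}N$. ■

**Proof of Corollary 1.** With $t_n=1+s/\sqrt{k_n}$, integrating the derivative of $\log\bar F(\cdot|x)$ gives
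$$d_n(s)=\sqrt{k_n}\left(1-\exp\left(-\int_1^{t_n}\rho(q_nu)\frac{du}u\right)\right).\tag{12}$$
Under (V), the integral equals $(s/\gamma+o(1))/\sqrt{k_n}$, and (Q) follows.

Now assume (M). If $a_J=0$, then $T_n$ is bounded and (U) holds. Otherwise, let $r=b/a_J>2$. By (M) and (4), $\mu_n(e_b|x')=O(1)$ uniformly on $B(x,h)$. Then (6) gives $\mathbb E(T_n^r)=O(h^p\alpha_n)$, and
$$\frac n{k_n}\mathbb E\big(T_n^2\mathbb I\{T_n>\varepsilon\sqrt{k_n}\}\big)\le\frac{\mathbb E(T_n^r)}{h^p\alpha_n(\varepsilon\sqrt{k_n})^{r-2}}\to0.$$
This is (U), and the last assertion follows from Theorem 1(iii). ■
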